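# The best constant in a quadratic update of the barrier parameter can be uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand, Benoist and Orban proved that, near a regular solution, their interior method needs one Newton step per update of the barrier parameter whenever the update is slower than quadratic. We study the borderline update $\mu^+\sim\mu^2/b$, with Newton inner iterations, a tolerance $\rho\mu$ with $\rho<1$, and a fraction to the boundary $1-o(\mu)$. Let $b^*>0$ be any limit of a computable nonincreasing sequence of rationals. We construct a problem with rational data, a linear objective and quadratic equality constraints on which the one-step property holds exactly for $b\le b^*$. The best constant for a single fixed problem can therefore be uncomputable. We also show that, for every $b$ and $N\ge1$, the order per Newton step is exactly $2^{N/(N+1)}$ on some linear program with four variables, when the method starts on the central path near the solution.

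**Key words.** interior point method, primal-dual method, barrier parameter, quadratic convergence, computability

**AMS subject classification.** 65K05, 90C30, 90C51, 03D78

## 1 Introduction

This paper concerns the local behavior of interior methods for the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Given multipliers $y$ and $z$, put $w=(x,y,z)$, $v=(x,z)$ and

$$F(w)=\big(\nabla f(x)+\nabla c(x)y-z,\ c(x),\ x\circ z\big),\qquad \tilde e=(0,0,e),$$

where $\circ$ is the componentwise product and $e$ is a vector of ones. The central path $w(\mu)$ solves $F(w)=\mu\tilde e$. A primal-dual method follows it by alternately reducing $\mu$ and taking Newton steps until

$$\|F(w)-\mu\tilde e\|\le\rho\mu. \tag{1.2}$$

Armand, Benoist and Orban [2] obtain the new barrier parameter $\mu^+=\mu-\theta(\mu)/\theta'(\mu)$ from a Newton step on an additional equation $\theta(\mu)=0$. Their Theorem 7.1 shows that, near a regular solution, each update eventually costs one undamped step, provided that $\mu^2=o(\mu^+)$. Among the updating functions they propose is

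$$\theta(\mu)=\mu^2+b\mu,\qquad\text{for which}\qquad \mu^+=\frac{\mu^2}{b+2\mu}. \tag{1.3}$$

This function just misses the hypothesis. A larger $b$ gives a faster decrease, and we ask for which $b$ the conclusion survives.

One-step results for subquadratic updates go back to [4, 7], and [13] is a recent extension. The estimates of [2, 4] also cover (1.3) when $b$ is small enough, in a sense that depends on the problem. The quadratically convergent methods of [6, 15] do not enforce (1.2). The closest negative result we know is an example of Armand and Benoist [1], in which a quadratic decrease of $\mu$ destroys the tangency of the iterates to the central path. Tangency can be lost while every unit step passes (1.2), so that example does not determine the range of $b$.

We show that no algorithm determines this range. For every $b^*>0$ that can be computably approximated from above, Theorem 6.2 gives a problem with rational data and quadratic equality constraints for which the range is $(0,b^*]$. The same problem works for all $\rho$ in a prescribed interval $[\rho_0,1)$ with $\rho_0>0$. Theorem 4.1 measures the cost of choosing $b$ too large. From a central starting point on a linear program, the order per Newton step can drop to any of the values $\sqrt2,2^{2/3},2^{3/4},\dots$ These results are for the algorithm and parameters specified in Section 2.

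The proofs divide the residual by $\mu$, which turns the iteration into a perturbed quadratic recurrence. A rescaling of this kind was used in [3] to exhibit chaos in affine scaling. We make the recurrence simulate a counter machine. Simulation with error correction is an established idea [8], polynomial flows on compact manifolds can be universal [5], and recent undecidability proofs for polynomial systems also use perturbed simulations [10, 16]. The realization of all numbers approximable from above is modeled on a theorem about entropies [9]. The difficulty here is that the simulation must start by itself from the central path, stay inside (1.2) for a whole interval of constants $b$, and withstand the feedback of the multipliers.

Section 2 states the assumptions and the algorithm. Section 3 derives the rescaled recurrence, and Section 4 computes orders of convergence. Section 5 builds a polynomial recurrence with a prescribed threshold, and Section 6 embeds it in a problem of the form (1.1).

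## 2 Notation and assumptions

Norms are Euclidean, and $e_i$ is the $i$-th coordinate vector. Let $w^*$ be a primal-dual solution of (1.1).

**Assumption 2.1** The functions $f$ and $c$ are $C^4$ near $x^*$. Linear independence of the active constraint gradients, second-order sufficiency and strict complementarity hold at $w^*$.

It follows that $J=F'(w^*)$ is nonsingular.

**Assumption 2.2** The update is (1.3) with $b>0$, the tolerance satisfies $0<\rho<1$, and the fraction to the boundary $\tau(\mu)\in(0,1)$ satisfies $1-\tau(\mu)=o(\mu)$.

These parameters meet all the conditions (7.1) of [2] except $\mu^2=o(\mu^+)$. We use (1.3) only through the expansion $\mu^+=\mu^2/b+O(\mu^3)$. The method is Algorithm 7.1 of [2], with Newton's method as the inner solver.

**Algorithm 2.3** Given $(w_0,\mu_0)$ satisfying (1.2), with $v_0>0$ and $\mu_0>0$, repeat for $k=0,1,\dots$

1. Compute $w_k^+=w_k-F'(w_k)^{-1}(F(w_k)-\mu_k^+\tilde e)$.
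2. Set $(\bar w_k,\mu_{k+1})=(1-\alpha_k)(w_k,\mu_k)+\alpha_k(w_k^+,\mu_k^+)$, where $\alpha_k\in(0,1]$ is maximal subject to $\bar v_k\ge(1-\tau(\mu_k))v_k$.
3. Starting from $\bar w_k$, and while (1.2) fails for $\mu_{k+1}$, take Newton steps on $F(w)=\mu_{k+1}\tilde e$, damped by the same rule. Call the result $w_{k+1}$.

A *run* is a sequence generated in this way that converges to $(w^*,0)$. Iteration $k$ is *pure* if $\alpha_k=1$ and Step 3 takes no step. The constant $b$ is *admissible* if, in every run, all but finitely many iterations are pure. This is conclusion (ii) of [2, Theorem 7.1].

If $\mathcal N_k$ Newton steps are used to reach $w_k$, the *order per Newton step* of the run is

$$\limsup_{k\to\infty}\big|\log\|w_k-w^*\|\big|^{1/\mathcal N_k}.$$

Finally, let $0<\delta<1$. A finite or infinite sequence $u(0),u(1),\dots$ is a *$\delta$-orbit* of a map $\Phi$ from a point $a$ if

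$$\|u(0)-a\|\le\delta\quad\text{and}\quad\|u(j)-\Phi(u(j-1))\|\le\delta^{j+1}\quad(j\ge1).$$

## 3 Preliminary results

Define the scaled residuals $u_k=F(w_k)/\mu_k$ and $u_k^+=F(w_k^+)/\mu_k^+$, and the quadratic map

$$T(u)=\tilde e+\tfrac b2F''(w^*)[J^{-1}u,J^{-1}u].$$

**Lemma 3.1** *Under Assumptions 2.1–2.2, the following statements hold uniformly for iterates $(w_k,\mu_k)$ close enough to $(w^*,0)$.*

(i) *$u_k^+=T(u_k)+O(\mu_k)$.*

(ii) *Iteration $k$ is pure if and only if $\|u_k^+-\tilde e\|\le\rho$.*

(iii) *If it is not pure, Step 3 takes exactly one step, and $u_{k+1}=\tilde e+O(\mu_{k+1})$.*

(iv) *$\|w_k-w^*\|=\Theta(\mu_k)$, $\mu_{k+1}=\Theta(\mu_k^2)$ and $w_{k+1}-w^*=O(\mu_{k+1})$.*

**Proof.** We omit the index $k$. Since $\rho<1\le\|\tilde e\|$, (1.2) gives $\|F(w)\|=\Theta(\mu)$. Hence $\|w-w^*\|=\Theta(\mu)$ and $w-w^*=\mu J^{-1}u+O(\mu^2)$. The Newton step is $d=-\mu J^{-1}u+O(\mu^2)$, so $w^+-w^*=O(\mu^2)$. Taylor's formula gives

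$$F(w^+)=\mu^+\tilde e+\tfrac12F''(w^*)[d,d]+O(\mu^3),$$

which proves (i).

A component with $v_i^*>0$ does not restrict any of the steps considered here. If $v_i^*=0$, the complementary component is bounded away from zero, and (1.2) gives $v_i=\Theta(\mu)$. If $\|u^+-\tilde e\|\le\rho$, the same argument shows that $v_i^+$ is positive and of exact order $\mu^2$. Since $(1-\tau)v_i=o(\mu^2)$, the iteration is then pure. The converse in (ii) is immediate.

If $\alpha<1$, a blocking component satisfies $\alpha=\tau v_i/(v_i-v_i^+)=1-O(\mu)$. In all cases, therefore, $\mu^+\le\mu_{k+1}=O(\mu^2)$ and $\bar w-w^*=O(\mu_{k+1})$. A blocking component also satisfies $\bar v_i=(1-\tau)v_i=o(\mu_{k+1})$, which violates (1.2). So every iteration that is not pure takes an inner step.

The full Newton step from $\bar w$ reaches a point $\hat w=w^*+O(\mu_{k+1})$ with $F(\hat w)=\mu_{k+1}\tilde e+O(\mu_{k+1}^2)$. When $v_i^*=0$, the component $\hat v_i$ is positive and of exact order $\mu_{k+1}$. The step is thus undamped, and $\hat w$ passes (1.2). This proves (iii) and (iv). □

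By (iv), every starting pair close enough to $(w^*,0)$ generates a run.

**Lemma 3.2** *Under Assumptions 2.1–2.2, suppose that, for some $\delta$, every $\delta$-orbit of $T$ from $\tilde e$ stays within distance $\rho$ of $\tilde e$. Then $b$ is admissible.*

**Proof.** Suppose that iteration $k-1$ of a run is not pure, with $k$ large. For any fixed $C$, Lemma 3.1(iv) gives $C\mu_{k+j}\le\delta^{j+2}$ for all $j\ge0$ once $k$ is large enough. If iterations $k,\dots,k+j-1$ are pure, then $u_k,\dots,u_{k+j},u_{k+j}^+$ is a $\delta$-orbit, by (i) and (iii). Iteration $k+j$ is then pure by (ii). By induction, all iterations from $k$ on are pure. □

## 4 Order of convergence per Newton step

An inner step sends the scaled residual back to $\tilde e$. The cost of the method is therefore governed by the distances $\varrho_j=\|T^j(\tilde e)-\tilde e\|$.

**Theorem 4.1** *Let Assumptions 2.1–2.2 hold, and suppose that $\varrho_N>\rho$ for some $N\ge1$. Then $b$ is not admissible. For small $\mu_0$, the run starting at $w_0=w(\mu_0)$ has order per Newton step at most $2^{N/(N+1)}$. Equality holds if $\varrho_j<\rho$ for all $j<N$.*

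**Proof.** Let $k=0$, or let $k-1$ be an iteration that is not pure. Then $u_k=\tilde e+O(\mu_k)$. If $1\le j\le N$ and iterations $k,\dots,k+j-2$ are pure, Lemma 3.1 gives $u_{k+j-1}^+=T^j(\tilde e)+O(\mu_k)$. Hence one of the iterations $k,\dots,k+N-1$ is not pure. Under the additional hypothesis, only the last one fails to be pure.

It follows that $\mathcal N_k\ge k+\lfloor k/N\rfloor$, with equality in the second case. Lemma 3.1(iv) gives $|\log\|w_k-w^*\||=\Theta(2^k)$, and the result follows. □

All these orders occur in linear programming.

**Proposition 4.2** *Under Assumption 2.2, for every $N\ge1$ there is a linear program with four variables, satisfying Assumption 2.1, on which the runs starting at $w(\mu_0)$ with $\mu_0$ small have order per Newton step $2^{N/(N+1)}$.*

**Proof.** With $x',x''\in\mathbb R^2$, consider

$$\min e^\top x'\quad\text{s.t.}\quad x''-Ax'=e,\quad (x',x'')\ge0,$$

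where

$$bA=\frac K2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+K^{1-N}\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The solution $x'=z''=y=0$, $x''=z'=e$ satisfies Assumption 2.1. Only the complementarity block of $T^j(\tilde e)$ is nonzero. On this block,

$$T(u)=e+u\circ Mu,\qquad M=\begin{pmatrix}0&-bA^\top\\ bA&0\end{pmatrix}=KM_0+K^{1-N}M_1.$$

Here $M_0e=0$ and $M_1e=(-1,0,1,0)$. The vectors $g_j=T^j(e)-e$ satisfy $g_0=0$ and

$$g_{j+1}=(e+g_j)\circ\big(KM_0g_j+K^{1-N}M_1(e+g_j)\big).$$

By induction, $g_j=K^{j-N}(M_0^{j-1}M_1e+o(1))$ as $K\to\infty$, for $1\le j\le N$. The norm of $M_0^{j-1}M_1e$ is $\sqrt2$ for $j=1$ and $1$ for $j\ge2$. For large $K$, the equality case of Theorem 4.1 applies. □

For $N=1$, the quadratic update is thus asymptotically less efficient than $\mu^+=\mu^{1.5}$.

## 5 A polynomial recurrence with a prescribed threshold

A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. We fix such a number $b^*>0$.

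A counter program acts on finitely many nonnegative integers $n_i$ through a finite list of instructions of two kinds.

- An *increment* adds one to some $n_i$ and jumps to an instruction $l'$.
- A *test* jumps to $l'$ if $n_i=0$. Otherwise it subtracts one from $n_i$ and jumps to $l''$.

Every computable function on the nonnegative integers is computed by such a program [11].

**Lemma 5.1** *There exist a polynomial map $G:\mathbb R^d\times\mathbb R\to\mathbb R^d$ with rational coefficients, a rational point $\chi^0$, and constants $\delta$ and $B$ with the following property. If $0<b\le b^*$, every $\delta$-orbit of $G(\cdot,b)$ from $\chi^0$ is bounded by $B$. If $b>b^*$, every infinite such orbit is unbounded.*

**Proof.** After multiplying $b$ and $b^*$ by an integer, we may assume $b^*\ge2$. Let $b_j\downarrow b^*$ be computable rationals, and let $m_j$ be the least integer with $8^{m_j}\ge b_j^j$.

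*The program.* Take a program that starts with zero counters and, for $j=1,2,\dots$, sets $(n_1,n_2)=(m_j,j)$ and then enters a distinguished instruction $l_*$. This instruction tests $n_2$ and jumps to itself after each subtraction. Its $j+1$ consecutive executions form the $j$-th *probe*.

After every other instruction, and at the exit of each probe, insert a routine that moves each counter in turn to an auxiliary counter and back, one unit at a time. The execution then splits into blocks, each made of one original instruction or one probe, followed by this routine.

Call a test that finds $n_i=0$ a *reset* of $n_i$. Every block contains a reset of every counter. Put $\nu(k)=8^{-n_i(k)}$ if the instruction $l(k)$ executed at time $k$ tests $n_i$, and $\nu(k)=0$ if it is an increment. Each probe or transfer loop contributes at most $8/7$ to $\sum\nu(k)$. Hence there is a constant $W$ such that

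$$\sum_{k\in I}\nu(k)\le W \tag{5.1}$$

for every time interval $I$ in which some counter has no reset, except possibly at the first time of $I$.

*The map.* The polynomial $h_1(t)=3t^2-2t^3$ maps $[-\frac14,\frac54]$ into $[0,1]$. It satisfies $h_1(1-t)=1-h_1(t)$, and $|h_1(t)|\le\frac78|t|$ for $|t|\le\frac14$. Given $\epsilon>0$, some iterate $h$ of $h_1$ therefore satisfies

$$h(t)\in[0,1],\qquad |h(t)-i|\le\epsilon|t-i|\qquad\text{for } i\in\{0,1\},\ |t-i|\le\tfrac14 .$$

The state is $\chi=(s,r,\zeta)$, where $s$ will approximate $e_{l(k)}$ and $r_i$ will approximate $8^{-n_i(k)}$. Define $G$ by

$$s^+=\sum_lh(s_l)S_l,\qquad r_i^+=r_i\sum_lh(s_l)\Lambda_{l,i},\qquad \zeta^+=b\,h(s_{l_*})\zeta+r_1 .$$

If $l$ increments $n_i$, take $S_l=e_{l'}$ and $\Lambda_{l,i}=1/8$. If $l$ tests $n_i$, take

$$S_l=h(r_i)e_{l'}+(1-h(r_i))e_{l''},\qquad \Lambda_{l,i}=h(r_i)(2-r_i)+8(1-h(r_i)).$$

All other $\Lambda_{l,i}$ equal one. Let $\chi^0=(e_{l(0)},e,1)$.

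*Accuracy.* Along a $\delta$-orbit, put $g(k)=\|s(k)-e_{l(k)}\|$ and $\pi_i(k)=|8^{n_i(k)}r_i(k)-1|$. We claim that these errors never exceed $1/4$ if $\epsilon$ and $\delta$ are small.

Assume this up to time $k$. A tested coordinate $r_i(k)$ is then within $\min\{\frac14,2\nu(k)\}$ of $1$ if $n_i(k)=0$, and of $0$ otherwise. Since $n_i(k+1)\le k+1$, we obtain

$$\begin{aligned}
g(k+1)&\le C\epsilon\,(g(k)+\nu(k))+\delta^{k+1},\\
\pi_i(k+1)&\le\pi_i(k)+C\epsilon\,(g(k)+\nu(k))+(8\delta)^{k+1},
\end{aligned}$$

where $C$ depends only on the program. At a reset of $n_i$, the term $\pi_i(k)$ can be replaced by its square, because $r(2-r)=1-(1-r)^2$.

Take $C\epsilon\le\frac12$ and $\delta\le\frac1{16}$. For an interval $I\subset[0,k]$ as in (5.1), summing the first inequality gives $\sum_Ig\le W+1$. Now sum the second inequality from the last reset of $n_i$, or from time $0$ if there is none. This gives

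$$\pi_i(k+1)\le\tfrac1{16}+C\epsilon(2W+1)+16\delta .$$

We also have $g(k+1)\le2C\epsilon+\delta$. Both bounds are at most $1/4$ for small $\epsilon$ and $\delta$, which proves the claim. In particular, $s$ and $r$ are bounded independently of $b$.

*The coordinate $\zeta$.* We require in addition that $\epsilon(W+1)\le\frac12$ and $16\epsilon(b^*)^2\le1$. The term $r_1(k)$, together with the perturbation of $\zeta(k+1)$, lies between $\frac12 8^{-n_1(k)}$ and $2\cdot8^{-n_1(k)}$. Thus $\zeta>0$.

The product of the factors $h(s_{l_*})$ over a probe is at least $1-\epsilon(W+1)\ge\frac12$. At the exit of the $j$-th probe, therefore,

$$\zeta\ge\tfrac14b^j8^{-m_j}\ge\tfrac1{32}(b/b_j)^j .$$

This tends to infinity if $b>b^*$.

Let now $b\le b^*$ and $\varphi=8^{n_1}\zeta$. During a probe, $\varphi^++2\le b^*(\varphi+2)$. At other times, $h(s_{l_*})\le\epsilon$, so that

$$\varphi^+\le\frac{\varphi}{2b^*}+16\qquad\text{and}\qquad\zeta^+\le\frac\zeta2+2 .$$

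At least $j+1$ instructions separate probes $j$ and $j+1$, since $n_2$ must be rebuilt. The values $\varphi_j$ at the entrances of the probes thus satisfy $\varphi_1\le34$ and $\varphi_{j+1}\le2^{-j-1}(\varphi_j+2)+32$, whence $\varphi_j\le44$. During the $j$-th probe and at its exit,

$$\zeta\le46(b^*)^{j+1}8^{-m_j}\le46b^* .$$

This bound holds initially and is preserved outside the probes. □

The nonlinear part of $T$ is homogeneous, so we need a homogeneous version of $G$. We represent $\chi$ by a vector $a=t(1,\chi)$, whose first coordinate $a_0=t$ must be stabilized.

Choose $L\ge7$ such that $D=2^{L-2}\ge\deg G+2$, and let

$$\Pi(t)=\int_0^ts^{2D-1}(1-s)^2\,ds\Big/\int_0^1s^{2D-1}(1-s)^2\,ds .$$

This polynomial increases on $\mathbb R_+$, with $\Pi(1)=1$ and $\Pi'(1)=0$. Hence $\Pi(t_*)>t_*$ for some $t_*\in(0,1)$. Choose a rational $\kappa>0$ such that $\beta^*=\kappa b^*$ satisfies

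$$\beta^*<1,\qquad(\beta^*)^8>t_*,\qquad(\beta^*)^D\Pi(t_*)>t_* . \tag{5.2}$$

From now on, $\beta=\kappa b$.

Consider the homogeneous quadratic maps

$$q^0(\beta,a)=(\beta a,\ a_0a),\qquad q^1(\beta,(a',a''))=(\beta a'',\ (a_0')^2,\ a_0'a_0'').$$

Their composition sends $t(1,\chi)$ to $\beta t^2(1,\chi,\beta,t)$. Next, homogenize to degree $D$ the polynomial map

$$(\chi,\beta,t)\mapsto t^{-2D}\Pi(t)\,\big(1,G(\chi,\beta/\kappa)\big).$$

The result is a composition of $L-2$ homogeneous quadratic maps $q^2,\dots,q^{L-1}$ with rational coefficients. Indeed, one can list successively all monomials of degrees $2,4,\dots,D/2$, and then combine their products. These maps have no separate argument $\beta$. The composition $H_\beta$ of all $L$ maps satisfies

$$H_\beta\big(t(1,\chi)\big)=\beta^D\Pi(t)\,\big(1,G(\chi,b)\big). \tag{5.3}$$

**Lemma 5.2** *For every $\Xi\ge1$ there exists $\sigma>0$ such that the $\sigma$-orbits of $H_\beta$ from $\beta^8(1,\chi^0)$ have the following properties.*

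(i) *If $0<\beta\le\beta^*$, they are all bounded by $B+2$.*

(ii) *If $\beta^*<\beta\le\Xi$, no infinite one is bounded by $\Xi$.*

**Proof.** Let $a(j)$ be a $\sigma$-orbit. Put $\hat a(0)=\beta^8(1,\chi^0)$ and $\hat a(j)=H_\beta(a(j-1))$ for $j\ge1$. The map $t(1,\chi)\mapsto\chi$ is Lipschitz on bounded sets where $t$ is bounded away from zero. As long as $\hat a(j)$ stays in a fixed set of this kind, (5.3) shows that the points $\chi(j)$ represented by $a(j)$ form a $\delta$-orbit of $G(\cdot,b)$, provided that $\sigma$ is small.

To prove (i), note that $H_\beta(a)=O(\|a\|^2)$ uniformly for $\beta\le1$. Choose $r\in(0,1]$ such that $\|a\|\le r$ implies $\|H_\beta(a)\|\le r/2$. Put $t_0=r/(2B+2)$ and take $\sigma\le\min\{t_0/2,1-\beta^*\}$.

As long as all preceding values of $\hat a_0$ are at least $t_0$, induction with (5.3) and Lemma 5.1 gives

$$0<\hat a_0(j)\le\beta^*,\qquad a_0(j)\le1,\qquad\|\hat a(j)\|\le(B+1)\hat a_0(j).$$

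In particular $\|a(j)\|\le B+2$. At the first $j$ with $\hat a_0(j)<t_0$, if there is one, we get $\|a(j)\|\le r$. The orbit then remains in that ball.

To prove (ii), suppose that an infinite orbit is bounded by $\Xi$. For small $\sigma$, (5.2) and the monotonicity of $\Pi$ give $a_0(j)\ge t_*$ for all $j$. Then $\chi(j)$ is a bounded infinite $\delta$-orbit with $b>b^*$, contrary to Lemma 5.1. □

## 6 Problems with a prescribed best constant

We arrange the maps $q^j$ in a ring. Let $a^j$ be a block of variables for the argument of $q^j$, with $j$ taken modulo $L$. Add to each block one coordinate on which no map depends. Extend each $q^j$, and the vector $(1,\chi^0)$, by the entry that makes the sum of the entries zero. Call the extended vector $a^{\rm in}$. We then have

$$e^\top q^j\equiv0. \tag{6.1}$$

Let $\omega=(\omega_1,\omega_2)$ and $\xi=(p_1,p_2,p_3,a^0,\dots,a^{L-1})$. Define a homogeneous quadratic map $\xi^+=q(\omega,\xi)$ by

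$$\begin{gathered}
p_1^+=\omega_1^2,\qquad p_2^+=\omega_1p_1,\qquad p_3^+=p_1^2-\omega_1p_2,\\
(a^0)^+=q^{L-1}(a^{L-1})+p_3^2a^{\rm in},\qquad (a^{j+1})^+=q^j(\omega_2,a^j)\quad(0\le j\le L-2).
\end{gathered}$$

Only $q^0$ and $q^1$ depend on $\omega_2$.

The variables $p$ start the computation. If $\omega\equiv\beta e$ and $\xi(0)=0$, then $p_3$ is nonzero only at time $2$, and $a^0(3)=\beta^8a^{\rm in}$. At time $k\ge3$, only the block of index $k-3$ modulo $L$ can be nonzero. We call this block *active* at time $k$, and the others *idle*.

For rational numbers $\lambda>0$ and $R\ge1$, consider the problem

$$\min\ \frac{\omega_1+\omega_2}{\kappa}\quad\text{s.t.}\quad\frac\lambda\kappa\big(\xi+q(\omega,\xi)\big)=0,\qquad x=(\omega,\ Re+\xi)\ge0 . \tag{6.2}$$

Write the equality multipliers as $y/\lambda$ and the bound multipliers as $(e+\eta,\ z)/\kappa$. In the rest of the paper, $y$ and $z$ denote these rescaled quantities. With $X=(\omega,\xi,y,\eta,z)$,

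$$\kappa F=\big(\partial_\omega q^\top y-\eta,\ \ y+\partial_\xi q^\top y-z,\ \ \lambda(\xi+q),\ \ \omega+\omega\circ\eta,\ \ Rz+\xi\circ z\big).$$

The point $X=0$ gives a strictly complementary global minimizer. The active constraint gradients there form a basis, so Assumption 2.1 holds.

Split $\kappa F$ into its linear part $\mathcal L$ and its quadratic part $\mathcal Q$. The substitution $u=\mathcal L(X)/\beta$ turns $u^+=T(u)$ into $\mathcal L(X^+)=\beta\tilde e+\mathcal Q(X)$, that is,

$$\begin{gathered}
\xi^+=q(\omega,\xi),\qquad\omega^+=\beta e+\omega\circ\eta,\qquad\eta^+=-\partial_\omega q^\top y,\\
z^+=(\beta e+\xi\circ z)/R,\qquad y^+=z^++\partial_\xi q^\top y .
\end{gathered} \tag{6.3}$$

Moreover,

$$\beta(u-\tilde e)=(-\eta,\ y-z,\ \lambda\xi,\ \omega-\beta e,\ Rz-\beta e). \tag{6.4}$$

Thus $\tilde e$ corresponds to the point $X^0$ with $\omega=\beta e$, $\xi=0$, $\eta=0$ and $y=z=\beta e/R$.

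The multipliers act on $\xi$ through $\omega$, and in (6.3) they do not tend to zero. The next lemma shows that their effect on the computation nevertheless decays geometrically.

**Lemma 6.1** *Given $\Xi\ge1$ and $\sigma\in(0,1)$, there exist $C$ and $R_0$ with the following property. Let $R\ge R_0$ and $0<\beta\le\Xi$. Let $X(0),\dots,X(k)$ be an $R^{-2}$-orbit of (6.3) from $X^0$, with $\|\xi(i)\|\le\Xi$ for $i<k$. Then, up to time $k$,*

(i) *$\|(\eta,\ y-z,\ \omega-\beta e,\ Rz-\beta e)\|\le C/R\le1$;*

(ii) *the idle blocks have norm at most one;*

(iii) *the vectors $a^0(3+jL)$, without their added coordinate, form a $\sigma$-orbit of $H_\beta$ from $\beta^8(1,\chi^0)$.*

**Proof.** Unless stated otherwise, constants depend only on $q$ and $\Xi$. Let $\gamma\in(0,1)$, to be chosen last, and take $R^{-2}\le\gamma$. The perturbation at time $i$ is then at most $\gamma^i/R^2$.

Put $\tilde y=y-\beta e/R$ and $\tilde z=z-\beta e/R$. Superscripts $j$ denote the parts of these vectors associated with $a^j$. The components associated with $p$ are $y_1,y_2,y_3$ and $z_1,z_2,z_3$. Let $A^j=\partial q^j/\partial a^j$. By (6.1), the recurrence (6.3) gives

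$$\tilde z^+=\frac{\xi\circ z}R,\qquad(\tilde y^j)^+=(\tilde z^j)^++(A^j)^\top\tilde y^{j+1},\qquad\eta_2^+=-\sum_{j=0}^1(\partial_{\omega_2}q^j)^\top\tilde y^{j+1}, \tag{6.5}$$

and

$$\begin{aligned}
y_3^+&=z_3^++2p_3(a^{\rm in})^\top y^0,& y_2^+&=z_2^+-\omega_1y_3,\\
y_1^+&=z_1^++\omega_1y_2+2p_1y_3,\qquad&\eta_1^+&=-2\omega_1y_1-p_1y_2+p_2y_3 .
\end{aligned} \tag{6.6}$$

Write $\Delta g(i)=g(i)-g(i-1)$. For $i\ge3$, let $\mathcal E(i)$ be the largest of the following quantities at time $i$: the norms of the idle blocks, $|p_3|$, $|\omega_2-\beta|$ and $\|\Delta(\omega_1,p_1,p_2,z_1,z_2,z_3)\|$. We prove by induction on $k$ that

$$\|\omega(k)-\beta e\|\le1,\qquad\|\tilde z(k)\|\le\frac1R,\qquad\max_j\|\tilde y^j(k)\|\le\frac1R,\qquad\mathcal E(k)\le\gamma^k, \tag{6.7}$$

the last inequality being required for $k\ge3$.

Assume (6.7) before time $k$. Up to time $k$, (6.5) gives $\tilde z=O(R^{-2})$. Then (6.3), (6.5) and (6.6) show successively that $\tilde y^j$, $\eta_2$, $y_3$, $y_2$, $y_1$, $\eta_1$ and $\omega-\beta e$ are $O(1/R)$. For large $R$, this gives (i) and the first two inequalities of (6.7).

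For the other two, suppose first that $k\ge20$, and put $E=\gamma^{k-10}$. At the ten preceding times, $\mathcal E\le E$. The perturbations at those times and at time $k$ are at most $E/R^2$.

*Idle blocks.* A block that is idle at time $k$ comes from an idle block at time $k-3$ through three consecutive maps $q^j$. Each is $O(\|a^j\|)$, and at least one is $O(\|a^j\|^2)$. The term $p_3^2a^{\rm in}$ is $O(E^2)$. The block is therefore $O(E^2+E/R)$.

*Multipliers of the ring.* Four applications of (6.5) give

$$\tilde y^j(k)=O(R^{-2})+A^j(k-1)^\top\cdots A^{j+3}(k-4)^\top\,\tilde y^{j+4}(k-4).$$

Since $L\ge7$, at most one of the four factors is evaluated at an active block. At most two have index $0$ or $1$. Some factor is thus linear in an idle block, and is $O(E)$. Hence

$$\tilde y^j(k)=O(R^{-2}+E/R). \tag{6.8}$$

*The variable $\omega_2$.* Consider the term of index $j\in\{0,1\}$ in $\eta_2^+$, evaluated at time $i=k-2$. We have $\partial_{\omega_2}q^j=O(\|a^j\|)$, so the term is $O(E/R)$ if block $j$ is idle.

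If block $j$ is active, then block $j+1$ is idle at time $i-1$, and block $j+2$ is idle at time $i-2$. Apply (6.5) to $\tilde y^{j+1}(i)$, once if $j=1$ and twice if $j=0$. The terms $\tilde z$ that appear are $O(E/R^2)$. The remaining term contains $A^2$ evaluated at an idle block, so it is $O(E/R)$. In both cases $\eta_2(k-1)=O(E/R)$, and so $\omega_2(k)-\beta=O(E/R)$.

*The starting variables.* By (6.3), the increments of $z_1,z_2,z_3$ are $O(E/R)$. So is that of $y_3$, because $p_3=O(E)$ and $y^0=O(1/R)$.

If $g=O(1)$, $\Delta g=O(E)$, $g'=O(1/R)$ and $\Delta g'=O(E/R)$, then $\Delta(gg')=O(E/R)$. Applied to (6.6) and (6.3), this rule shows successively that the increments of $y_2$, $y_1$, $\eta_1$ and $\omega_1$ are $O(E/R)$. The same bound follows for $\Delta p_1(k)$, for $\Delta p_2(k)$, and for

$$p_3(k)=\omega_1(k-2)^4-\omega_1(k-1)\,\omega_1(k-2)\,\omega_1(k-3)^2+O(E/R^2).$$

This chain of estimates goes back at most eight time steps.

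*Closing the induction.* We have shown that

$$\mathcal E(k)\le C(E^2+E/R)=C\big(\gamma^{k-20}+\gamma^{-10}/R\big)\gamma^k .$$

With (6.8), this proves (6.7) for $k\ge k_0$ and large $R$, where $k_0$ does not depend on $R$.

For $k\le k_0$, let $R\to\infty$ and allow constants to depend on $k_0$. Uniformly in $\beta\le\Xi$, the iterates differ by $O(1/R)$ from those with $\omega\equiv\beta e$ and $y,z,\eta$ equal to zero, for which $\mathcal E=0$. A finite induction in (6.5) gives $\tilde z,\tilde y^j=O(R^{-2})$. Thus (6.7) also holds at these times for large $R$, and $\|a^0(3)-\beta^8a^{\rm in}\|\le\sigma$.

Statement (ii) follows from (6.7). During the turn of the ring that begins at time $3+jL$, the quantities $|\omega_2-\beta|$ and $|p_3|$ and the perturbations are at most $\gamma^{3+jL}$. That turn therefore applies $H_\beta$ with an error at most $C\gamma^{3+jL}$. Since $C$ does not depend on $\gamma$, we can choose $\gamma$ so that this is at most $\sigma^{j+2}$ for all $j$. This proves (iii). □

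We can now prove the main result.

**Theorem 6.2** *Let $b^*>0$ be upper semicomputable and let $0<\rho_0<1$. There is a problem (1.1) with rational data, a linear objective and quadratic equality constraints, and a solution satisfying Assumption 2.1, such that the following holds under Assumption 2.2 for every $\rho\in[\rho_0,1)$.*

(i) *If $b\le b^*$, then $b$ is admissible. Every run converges q-quadratically and eventually uses one Newton step per iteration.*

(ii) *If $b>b^*$, then $b$ is not admissible. For small $\mu_0$, the run starting at $w(\mu_0)$ has order per Newton step strictly less than two.*

**Proof.** We choose $\lambda$ and $R$ in (6.2), after defining two constants that depend on neither.

Consider the set $\mathcal S$ of points $X$ such that

$$\|\xi\|\le\beta,\qquad\max\big\{\|\eta\|,\ \|y-z\|,\ \|\omega-\beta e\|,\ \|Rz-\beta e\|\big\}\le\beta/R .$$

It is a neighborhood of $X^0$. On $\mathcal S$ we have $\omega,\xi=O(\beta)$ and $y,z,\eta=O(\beta/R)$. One step of (6.3) therefore replaces the two bounds by $O(\beta^2)$ and $O(\beta^2/R)$. So there is $\beta_0\in(0,\beta^*]$, independent of $\lambda$ and $R$, such that one step halves both bounds whenever $\beta\le\beta_0$.

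Next, consider a sequence with $\|\xi(0)\|\le1$ that obeys $\xi^+=q(\omega,\xi)$ up to errors of norm at most one. Suppose that $\|\omega\|\le3$, that the idle blocks have norm at most one, and that the vectors in Lemma 6.1(iii) have norm at most $B+2$. The variables $p$ and the first three iterates are then bounded. Each active block is obtained from one of those vectors in fewer than $L$ steps. Hence $\|\xi\|\le\Xi_0$, for a constant $\Xi_0\ge1$ that depends only on $q$ and $B$.

Choose a rational $\lambda>0$ with $\lambda\Xi_0/\beta_0\le\rho_0/2$, and put $\Xi=\lambda^{-2}\ge\Xi_0$. Take $\sigma$ from Lemma 5.2, and then $C$ and $R_0$ from Lemma 6.1. Finally, choose an integer $R\ge R_0$ with $\max\{4,C/\beta_0\}/R\le\rho_0/2$.

If $\beta\le\beta_0$, all sufficiently accurate orbits from $X^0$ stay in $\mathcal S$. By (6.4), they satisfy $\|u-\tilde e\|\le\lambda+4/R\le\rho_0$.

If $\beta_0\le\beta\le\beta^*$, Lemmas 6.1 and 5.2(i) show by induction on $k$ that every $R^{-2}$-orbit satisfies $\|\xi(k)\|\le\Xi_0$. By (6.4),

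$$\|u-\tilde e\|\le(\lambda\Xi_0+C/R)/\beta_0\le\rho_0 .$$

The change of variables between $u$ and $X$ is linear and invertible, so Lemma 3.2 applies in both cases. With Lemma 3.1(iv), this proves (i).

Let $\beta>\beta^*$, and suppose that $\varrho_j\le1$ for all $j$. By (6.4), the exact orbit from $X^0$ satisfies $\lambda\|\xi(j)\|\le\beta$. Since $p_1(1)=\beta^2$, we get $\beta\le1/\lambda\le\Xi$, and then $\|\xi(j)\|\le\Xi$ for all $j$. Lemma 6.1(iii) now yields an infinite $\sigma$-orbit of $H_\beta$ bounded by $\Xi$, contrary to Lemma 5.2(ii). Therefore $\varrho_N>1>\rho$ for some $N$, and Theorem 4.1 gives (ii). □

**Corollary 6.3** *Fix $\rho$ and $\tau$ as in Assumption 2.2. There is a problem as in Theorem 6.2 whose largest admissible constant $b^*$ is not computable. For this problem, no algorithm decides whether a given rational $b$ is admissible. Moreover, any algorithm that certifies only admissible rationals misses all those in some interval $(b^*-\epsilon,b^*)$ with $\epsilon>0$.*

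**Proof.** Following Specker [14], take $b^*=1-\sum_{j\in K}4^{-j}$, where $K\subset\{1,2,\dots\}$ is recursively enumerable and undecidable. An enumeration of $K$ approximates $b^*$ from above. Approximations with known error would decide $K$, so $b^*$ is not computable.

If the certified rationals had supremum $b^*$, enumerating them would approximate $b^*$ from below as well, and $b^*$ would be computable. This proves the last assertion, which implies the undecidability. □

## 7 Conclusions

For subquadratic updates, the one-step property of [2] follows from regularity of the solution alone. At the quadratic order it holds for small constants $b$, but no effective criterion describes the full range, even for one fixed problem. Exceeding the range can lower the order per Newton step to $\sqrt2$, the value associated with quadratically convergent variants of the predictor-corrector method of [12], which solve two systems per iteration.

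The problems of Theorem 6.2 are large and use nonlinear equality constraints. Whether the best constant can be uncomputable for a convex problem, or for a linear program, is not settled here. Our analysis is also restricted to tolerances $\rho<1$.
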